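# Cross-Fitting without Consistency: A Central Limit Theorem for IV-LASSO and Other Nonlinear First Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution theory for instrumental variables (IV) estimators usually requires a first stage that is either consistent or linear in the endogenous regressor. This paper proves a normal approximation for repeated cross-fitting that requires neither. Observations are independent, the learner is arbitrary, and errors may be heteroskedastic or discrete. Two conditions are needed. The first is a fourth-moment bound which prevents averaging over splits from cancelling the score. The second requires the split-to-split variation of the held-out scores to be negligible in each single direction, although its total may be large. The variance contains a term that the usual cross-fitting standard error omits. We estimate it without bias and without additional fits, and the estimate is ratio consistent under the same conditions as the number of splits grows. For bounded data and a clipped LASSO with held-out responses set to zero, the second condition holds for every dictionary and penalty once the score variance grows faster than $\sqrt n$. If a small fixed fraction of responses is also randomly shrunk, any diverging variance suffices. Under an identification condition, a feasible rule selects from a fixed list a candidate with nearly the smallest asymptotic variance, and Wald inference remains valid after selection.

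**Keywords:** Instrumental Variables, LASSO, Cross-Fitting, Many Instruments, Stein's Method

**JEL Codes:** C12, C26, C52

## 1 Introduction

Choosing a dictionary and penalty for IV-LASSO matters most when the optimal instrument is hard to learn. Ma, Navjeevan and Salahub (2026) rank implementations by the second-order risk of the structural estimate. Their candidates are all consistent for the optimal instrument, so they agree to first order. With dense signals or many weak instruments, no candidate need be consistent. Candidates then differ at first order, and a more basic question arises. What is the distribution of an IV estimator whose nonlinear first stage does not converge?

The two standard theories do not answer this. The theory of cross-fitting allows any learner, but replaces its fit by a nonrandom limit (Chernozhukov et al., 2018). The theory of jackknife IV keeps the first-stage noise in the limit, but needs a linear first stage, so that the score is a quadratic form (de Jong, 1987; Chao et al., 2012). A single sample split (Angrist and Krueger, 1995) avoids both restrictions, at the cost of evaluating the moment condition on only part of the data. Averaging over splits recovers the rest. However, the splits are dependent, and their average need not be normal.

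This paper gives one condition that covers both theories and extends to learners that are neither consistent nor linear. Hold the data fixed, redraw part of the split, and form the covariance matrix of the vector of held-out scores. Consistency makes the learner's contribution to the *trace* of this matrix negligible. Theorem 1 shows that, under a nondegeneracy condition, only the *largest eigenvalue* needs to be negligible. The learner need not be continuous, and the errors need not have a density. The theorem provides a finite-sample bound and a variance estimator computed from the fits already in hand.

Theorem 2 bounds this eigenvalue for the LASSO. It rests on the geometric fact that Ma et al. (2026) use in their Stein calculations: the LASSO residual is a projection onto a convex set (Tibshirani and Taylor, 2012). When held-out responses are set to zero and the fit is clipped, the bound holds for every dictionary and penalty. When held-out rows are deleted, it holds under a sparse eigenvalue condition and a bound on the fitted values. Theorem 3 then gives a feasible selection rule with valid post-selection inference.

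Our results extend the literature on jackknife inference with many instruments (Angrist et al., 1999; Chao et al., 2012; Hansen and Kozbur, 2014; Mikusheva and Sun, 2024; Navjeevan, 2024; Crudu et al., 2026; Wu et al., 2026), in which the instrument is a linear smoother. Recent work on cross-fitted IV inference (Meng, 2026; Yu, 2026) allows nonlinear learners and proceeds by controlling their estimation error.

The results also relate to limit theory for cross-validation and multiple splits. That theory relies on stability or convergence of the learner (Bayle et al., 2020; Chen et al., 2022; Austern and Zhou, 2025; Fava, 2025), under which the usual variance is correct. A recent preprint on the proportional regime (arXiv:2612.41595) shows that both stability and the usual variance can fail there.

Several ideas in the proof have precedents. Operator norms govern normal approximation in de Jong (1987), in the second-order Poincaré inequality of Chatterjee (2009), and in the Gaussian analysis of Bellec and Zhang (2023). Stein's method with coordinate differences follows Chatterjee (2008). Efron (2014) expresses the influence of an observation on a bagged fit as a covariance with its inclusion count. Soloff et al. (2024) bound the sum of squared influences for any bagged learner. The new step here is to view one round of subsampling as two, so that a single eigenvalue controls both the first and the second differences of the averaged fit.

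Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_F$ for the root sum of squares of an array. The entrywise product is $\circ$ and the 1-Wasserstein distance is $d_W$. In Theorems 1 and 2 and their proofs, $\lesssim$ hides a constant depending only on the number of folds $K$. Elsewhere the constant may also depend on the bounds assumed.

## 2 Model and Setup

Consider the linear IV model

$$y_i=x_i\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i,\qquad \mathbb E[\varepsilon_i]=\mathbb E[v_i]=0 .$$

The instruments are treated as fixed. The observations $\xi_i=(y_i,x_i)$ are independent, and their laws may depend on $i$ and $n$. The scalar $\beta$ is fixed.

### 2.1 The Cross-Fitted Estimator

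Fix $K\ge2$. A *split* is a held-out set $H\subseteq[n]$ that contains each index independently with probability $1/K$. A *learner* returns a vector $f\in\mathbb R^n$. It may be any measurable function of the instruments, the set $H$, the training observations $(\xi_j)_{j\notin H}$, and a random seed. The split, the seed and the data are mutually independent. We write $\mathbb E_*$ for expectation over splits and seeds with the data held fixed.

Define the held-out fit and the held-out score by

$$\tilde f_i:=K\,1\{i\in H\}f_i,\qquad w_i:=\tilde f_i\,\varepsilon_i .$$

Draw $R\ge2$ independent splits $H_1,\dots,H_R$, each with its own seed, and set

$$\widehat\Pi:=\frac1R\sum_{r=1}^R\tilde f_r,\qquad \widehat\beta:=\frac{\widehat\Pi'y}{\widehat\Pi'x}.$$

As $R\to\infty$, $\widehat\Pi$ converges to $\bar\Pi:=\mathbb E_*[\tilde f]$. This is the $K$-fold cross-fitted instrument averaged over independent uniform fold labels. For the linear learner $f=P(x\circ 1_{H^c})$, $\bar\Pi_i$ is proportional to the jackknife instrument $\sum_{j\ne i}P_{ij}x_j$.

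The objects of interest are

$$T_R:=\widehat\Pi'\varepsilon,\qquad T:=\bar\Pi'\varepsilon,\qquad V:=\mathbb E[T^2].$$

### 2.2 The Variance Estimator

Let $w_r(b):=\tilde f_r\circ(y-xb)$, and let $\chi_r$ have entries $1-K1\{i\in H_r\}$. Suppressing $b$ on the right, define

$$\widehat V(b):=\frac1{R^2}\Big[\sum_r\|w_r\|^2+\sum_{r\ne s}\big\{(w_r'\chi_s)(w_s'\chi_r)-K(K-2)\,w_r'w_s\big\}\Big].\tag{2.1}$$

Computing (2.1) takes $O(nR^2)$ operations and no new fits.

To interpret it, let $B_{ii}:=0$ and $B_{ij}:=\mathbb E_*[w_i]-\mathbb E_*[w_i\mid j\in H]$ for $j\neq i$. This is the influence of observation $j$ on the score of observation $i$. Appendix A.4 shows that, as $R\to\infty$, $\widehat V(\beta)$ converges to

$$\bar V:=\sum_i\bar\Pi_i^2\varepsilon_i^2+\operatorname{tr}(B^2).\tag{2.2}$$

The first term is the usual heteroskedasticity-robust variance. The second arises because $i$ helps to train the instrument for $j$ while $j$ helps to train the instrument for $i$. For a linear first stage, (2.2) is the formula of Chao et al. (2012).

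### 2.3 The Spectral Index

Generate the split in two rounds, $H=H^{(1)}\cup H^{(2)}$. The rounds are independent, and each contains every index independently with probability $\delta:=1-\sqrt{1-1/K}$. Define

$$\Sigma:=\operatorname{Cov}\big(w\mid \xi,H^{(1)}\big),\qquad \kappa:=\big(\mathbb E\|\Sigma\|_{\rm op}^2\big)^{1/4},\qquad N:=\big(\mathbb E\|w\|^4\big)^{1/4}.$$

We call $\kappa$ the *spectral index* of the learner. It measures how far resplitting moves the held-out scores in the worst direction, while $N$ measures their overall size. Always $\kappa\le N$ and $V\le N^2$. We write $\kappa^\circ$ for the index computed from $\tilde f$ in place of $w$.

The index can be described without eigenvalues. Let $w^1,\dots,w^4$ be conditionally independent copies of $w$ given $(\xi,H^{(1)})$. Then

$$\kappa^4\le\tfrac14\mathbb E\big[\{(w^1-w^2)'(w^3-w^4)\}^2\big]\le\min\big\{\kappa^2N^2,\ 4\operatorname{Var}(w^{1\prime}w^2)\big\}.\tag{2.3}$$

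To see this, note that the middle term equals $\mathbb E\|\Sigma\|_F^2$ and that $\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_F^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. The expression in braces is also a centered signed sum of four copies of $w^{1\prime}w^2$.

Thus $\kappa=o(N)$ exactly when the changes caused by independent resplits are nearly orthogonal on the scale $N^2$. A law of large numbers in $L^2$ for the inner product of two refits is sufficient.

## 3 Main Results

### 3.1 Conditions on the First Stage

**Assumption 1.** As $n\to\infty$, $K$ is fixed, $R\to\infty$, $V>0$, and

1. (Nondegeneracy) $N^2=O(V)$;
2. (Spectral stability) $\kappa^2=o(V)$.

Part 1 rules out learners whose fits cancel almost entirely when averaged. Held-out errors are independent of the fit, so

$$N^4\le K^4\max_i\mathbb E[\varepsilon_i^4]\;\mathbb E\|f\|^4.\tag{3.1}$$

If the learner does not use $y$ and $\operatorname{Var}(\varepsilon_i\mid x_i)\ge\underline\sigma^2>0$, conditioning on $x$ gives

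$$V\ge\underline\sigma^2\,\mathbb E\|\bar\Pi\|^2.\tag{3.2}$$

In that case, with bounded fourth moments, part 1 holds whenever the averaged fit is comparable in size to a single fit.

Part 2 covers both classical settings. Appendix B.1 verifies the following bounds.

- **Convergent learners.** Suppose the errors have bounded fourth moments. For any nonrandom $f^0$, $\kappa^4\lesssim\sum_i(f_i^0)^4+\mathbb E\|f-f^0\|^4$. Part 2 then follows from a Lyapunov condition and convergence of $f$, at any rate, on the scale $\sqrt V$.
- **Quadratic forms.** Let $x=\varepsilon$ be independent random signs and $f=P(x\circ1_{H^c})$, where $P\neq0$ is symmetric with zero diagonal. Then part 1 holds, and part 2 is equivalent to de Jong's eigenvalue condition $\|P\|_{\rm op}/\|P\|_F\to0$.
- **Discontinuous local learners.** Suppose data and fits are bounded and a deterministic learner treats groups of size at most $D$ separately. Post-LASSO on judge dummies with a fixed penalty is an example. Then $\kappa^2\lesssim D$.

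### 3.2 The Normal Approximation

**Theorem 1 (Normal Approximation for Repeated Cross-Fitting).** *Let the observations be independent, let the learner be arbitrary, and suppose $N<\infty$ and $V>0$. For every $n$ and $R\ge2$:*

*(i) $\mathbb E[T_R]=0$, $\mathbb E[\widehat V(\beta)]=\operatorname{Var}(T_R)$, and*

$$\Big(\mathbb E\big[\{\widehat V(\beta)/V-1\}^2\big]\Big)^{1/2}\lesssim\Big(\frac\kappa N+\frac1{\sqrt R}\Big)\frac{N^2}{V}.$$

*(ii)*

$$d_W\big(T_R/\sqrt V,\ \mathcal N(0,1)\big)\lesssim\Big(\sqrt{\frac\kappa N}+\frac1{\sqrt R}\Big)\Big(\frac{N^2}V\Big)^{5/4}.$$

*In particular, under Assumption 1,*

$$\widehat\Pi'(y-x\beta)\big/\widehat V(\beta)^{1/2}\to_d\mathcal N(0,1).\tag{3.3}$$

*The same conclusions hold for general scores $w_i=K1\{i\in H\}g_i$, with $T_R=R^{-1}\sum_r\mathbf 1'w_r$ and $T=\mathbb E_*[\mathbf 1'w]$. Here $g_i$ may be any function of $H$, $\xi_i$, the training observations and the seed that integrates to zero over $\xi_i$.*

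No condition is placed on $\Pi$ directly. Inverting (3.3) therefore gives a confidence set that is valid at any strength of identification for which Assumption 1 holds. The last statement covers independent clusters, with $g_i$ the total score of cluster $i$. It also covers nonlinear conditional moment restrictions.

Under the first part of Assumption 1, (2.3) gives the theorem a form similar to the martingale central limit theorem. A law of large numbers for a quadratic statistic implies asymptotic normality. The inner product of two refits plays the role of the quadratic variation.

### 3.3 LASSO First Stages

Fix a dictionary $Z\in\mathbb R^{n\times p}$ and a nonrandom penalty $\lambda>0$. For a response vector $q$, let $\mathcal M(q):=Z\widehat\pi(q)$, where

$$\widehat\pi(q)\in\arg\min_\pi\ \frac1{2n}\|q-Z\pi\|^2+\lambda\|\pi\|_1 .$$

The residual $q-\mathcal M(q)$ is the projection of $q$ onto a convex set (Tibshirani and Taylor, 2012). Hence $\mathcal M$ is *nonexpansive*: $\|\mathcal M(q)-\mathcal M(\tilde q)\|\le\|q-\tilde q\|$.

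We consider three ways to hold out $H$. In each, the fitted values are clipped to $[-m,m]$ for a nonrandom $m>0$.

- **Zero-filled.** Use $\mathcal M(u\circ x)$ with $u_i=1\{i\notin H\}$. This is the nonlinear analogue of deleting the diagonal of a projection matrix.
- **Tapered.** Use $\mathcal M(u\circ x)$ with $u_i=t_i1\{i\notin H\}$. The $t_i$ are independent, uniform on $(0,1)$ with probability $\tau>0$, and equal to one otherwise.
- **Row-deleted.** Drop the rows in $H$ from the squared loss, and predict at all rows.

Let $\ell_n:=\big(\mathbb E[(1+\|\varepsilon\|_\infty)^8(m+\|x\|_\infty)^8]\big)^{1/8}$. For fixed $m$, $\ell_n=O(1)$ when the data are uniformly bounded. It is $O(\log^2n)$ when $\varepsilon_i$ and $x_i$ are uniformly sub-exponential.

**Theorem 2 (Spectral Stability of the LASSO).**

*(i) For every dictionary and penalty, the zero-filled LASSO satisfies $\kappa+\kappa^\circ\lesssim\ell_n\,n^{1/4}$.*

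*(ii) For every dictionary and penalty, the tapered LASSO satisfies $\kappa+\kappa^\circ\lesssim\ell_n\,\tau^{-1/2}$.*

*(iii) Let $s$ and $\phi\in(0,1]$ be nonrandom. Suppose that, with probability at least $1-n^{-2}$ over the data and the split, the row-deleted solution has at most $s$ nonzero entries, $\|Z\widehat\pi\|_\infty\le m$, and*

$$\sum_{i\notin H}(z_i'b)^2\ge\phi\|Zb\|^2\quad\text{for every $b$ with at most $2s$ nonzero entries.}$$

*Then the row-deleted LASSO satisfies $\kappa+\kappa^\circ\lesssim\ell_n\,n^{1/4}/\phi$.*

*Parts (i) and (ii) hold for every nonexpansive map $\mathcal M$.*

For bounded data, spectral stability therefore holds once $V/\sqrt n\to\infty$. With a taper it holds once $V\to\infty$. The last statement of the theorem covers least squares with any convex penalty, including the group LASSO, kernel ridge and isotonic regression. In part (iii), $s$ may be proportional to $n$, and the fit need not approach $\Pi$.

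The next result shows that normality can fail without spectral stability. It also shows that the order $\sqrt n$ cannot be improved over the class of nonexpansive maps.

**Proposition 1 (Sharpness).** *There are bounded data and nonexpansive maps whose zero-filled learners have $V\asymp N^2\asymp\sqrt n$, but for which $T_R/\sqrt V$ has a non-normal limit as $n,R\to\infty$.*

### 3.4 Feasible Candidate Selection

Let $c\in[J]$ index a fixed list of learners, such as dictionary–penalty pairs. Define

$$h_c:=\mathbb E[\bar\Pi_c'\Pi],\qquad S_c:=V_c/h_c^2,\qquad \mu_c:=|h_c|/\sqrt{V_c},\qquad\mu_*:=\max_c\mu_c .$$

The infeasible criterion $S_c$ is the asymptotic variance of $\widehat\beta_c$ for a well-identified candidate. If $\mathbb E[\varepsilon_i^2]=\sigma_\varepsilon^2$ for all $i$ and $h_c\ne0$, taking expectations in (2.2) gives

$$S_c=\frac{\sigma_\varepsilon^2}{\|\Pi\|^2}+\frac{\sigma_\varepsilon^2\min_t\mathbb E\|\bar\Pi_c-t\Pi\|^2+\mathbb E\operatorname{tr}(B_c^2)}{h_c^2}.$$

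The scale-free approximation error is the one found by Ma et al. (2026). Their complexity cost is a squared bias. Here it is replaced by the variance term $\mathbb E\operatorname{tr}(B_c^2)$, and the second fraction need not be small relative to the first.

**Assumption 2.** $J$ and $K$ are fixed, $R\to\infty$, and $\mathbb E[\varepsilon_i^4]$ and $\mathbb E[x_i^2]$ are uniformly bounded. For each $c\in[J]$:

1. $V_c>0$, $\ \mathbb E\|f_c\|^4=O(V_c^2)$, and $\kappa_c^2=o(V_c)$;
2. $1+\kappa_c^\circ\|\Pi\|/\sqrt{V_c}=o(\mu_*)$.

Part 2 is an identification condition on the best candidate. Other candidates may be irrelevant.

We need a pilot estimate. Let $\widehat N_c^2:=\max_{|b|\le1}|\widehat V_c(b)|$, and let $\check\beta$ be the IV estimate from the candidate that maximizes $|\widehat\Pi_c'x|/\widehat N_c$. The feasible criterion is

$$\widehat S_c:=\widehat V_c(\check\beta)\big/(\widehat\Pi_c'x)^2,$$

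set to $+\infty$ unless numerator and denominator are both positive. For a tolerance $\eta\ge0$, draw $U_1,\dots,U_J$ independently and uniformly from $[1,1+\eta]$, and choose

$$\widehat c\in\arg\min_c\ \widehat S_c/U_c^2 .$$

The draws ensure that near ties are not decided by the structural errors.

**Theorem 3 (Feasible Selection and Inference).** *Suppose Assumption 2 holds.*

*(i) If $\eta=0$, then $S_{\widehat c}/\min_cS_c\to_p1$.*

*(ii) If $\eta>0$ is fixed, then $S_{\widehat c}\le(1+\eta)^2\min_cS_c$ with probability approaching one, and*

$$(\widehat\beta_{\widehat c}-\beta)\big/\widehat S_{\widehat c}^{1/2}\to_d\mathcal N(0,1).$$

Under strong identification the assumptions reduce to a simple requirement.

**Corollary 1 (Arbitrary Dictionaries).** *Let $\varepsilon_i$ and $x_i$ be uniformly sub-exponential, with $\operatorname{Var}(\varepsilon_i\mid x_i)\ge\underline\sigma^2>0$. Let $J$, $K$ and $m$ be fixed and $R\to\infty$. Suppose each candidate is a zero-filled LASSO, with any dictionary and penalty, such that $\liminf_n|h_c|/n>0$. Then the conclusions of Theorem 3 hold.*

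The corollary replaces approximate sparsity, restricted eigenvalues and first-stage consistency by a nonvanishing correlation between the fit and the optimal instrument.

## 4 Conclusion

Repeated cross-fitting can support normal inference when the learner does not converge. Subject to nondegeneracy, it suffices that the learner's instability be spread over many directions. The LASSO's geometry bounds this instability for arbitrary dictionaries, and (2.1) supplies the variance that the usual standard error misses.

The results have limits. They concern averages over many splits and do not cover a single $K$-fold partition. The model has no exogenous controls shared across observations. Theorem 3 compares first-order variances, so when all candidates are consistent, the second-order criterion of Ma et al. (2026) addresses a finer question. Finally, the middle term of (2.3) can be simulated, but we have not analyzed a pretest based on it.

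## Appendix

We use two standard results.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $G$ be a square-integrable function of independent variables, and let $G^k$ not depend on the $k$th. Then
$$\operatorname{Var}(G)\le\sum_k\mathbb E\operatorname{Var}_k(G)\le\sum_k\mathbb E(G-G^k)^2,$$
where $\operatorname{Var}_k$ is the variance over the $k$th variable alone.

**Stein's bound** (Chen et al., 2011, Lemma 2.4). For integrable $W$,
$$d_W(W,\mathcal N(0,1))\le\sup_\varphi|\mathbb E[\varphi'(W)-W\varphi(W)]|,$$
where the supremum is over bounded $\varphi$ with $|\varphi'|\le1$ and $\varphi'$ 2-Lipschitz.

### A Proof of Theorem 1

We treat general scores and write them as $g_i(H)$. For $I\subseteq[n]\setminus\{i\}$ let

$$a_i^I:=\mathbb E_*\big[g_i(H\cup I\cup\{i\})\big]=\mathbb E_*[w_i\mid I\subseteq H],\qquad a_i:=a_i^\emptyset .$$

The variable $a_i^I$ does not depend on $(\xi_j)_{j\in I}$. It is also *$i$-centered*, meaning that it integrates to zero over $\xi_i$. For distinct $i,j,k$ define

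$$B_{ij}=a_i-a_i^j,\qquad C_{ijk}=a_i-a_i^j-a_i^k+a_i^{jk},$$

and set entries with a repeated index to zero. Then $C_{ijk}=C_{ikj}$, $\ T=\sum_ia_i$, and $\bar V=\|a\|^2+\operatorname{tr}(B^2)$.

Given the split, the seed and the training sample, the held-out scores are independent and centered. Hence $\mathbb E[T_R]=0$, and Jensen's inequality gives

$$V\le\mathbb E[(\mathbf 1'w)^2]=\mathbb E\|w\|^2\le N^2.\tag{A.1}$$

#### A.1 Two Lemmas

The first lemma is an elementary discrete counterpart of the second-order Stein identity of Bellec and Zhang (2021).

**Lemma 1.** *Let $r_i$ and $r_i^k$, $k\ne i$, be square integrable and $i$-centered, and suppose $r_i^k$ does not depend on $\xi_k$. Then*

$$\mathbb E\Big[\Big(\sum_ir_i\Big)^2\Big]=\mathbb E\|r\|^2+\mathbb E\sum_{i\ne k}(r_i-r_i^k)(r_k-r_k^i)\le\mathbb E\|r\|^2+\mathbb E\sum_{i\ne k}(r_i-r_i^k)^2 .$$

*Proof.* For $i\ne k$, integrating over $\xi_k$ gives $\mathbb E[r_i^kr_k]=\mathbb E[r_i^kr_k^i]=0$. Integrating over $\xi_i$ gives $\mathbb E[r_ir_k^i]=0$. This proves the equality, and Cauchy–Schwarz gives the inequality. ∎

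Taking $r_i=a_i$ and $r_i^k=a_i^k$ shows that $\mathbb E[\bar V]=V$.

The second lemma is the main step. Put $\gamma:=(1-\delta)/\delta\in[1,2K]$ and

$$\Lambda:=4\gamma\big(\mathbb E_*\|\Sigma\|_{\rm op}\big)^{1/2},\qquad\nu^2:=\|a\|^2+\|B\|_F^2+\|C\|_F^2 .$$

**Lemma 2.** *The following hold almost surely, whether or not the scores are centered.*

*(a) $\max_i|a_i|\le\Lambda$ and $\|B\|_{\rm op}\le\Lambda$.*

*(b) $\sum_{i,k}\big(\sum_jC_{ijk}t_j\big)^2\le\Lambda^2\|t\|^2$ for all $t\in\mathbb R^n$.*

*(c) Each slice of $C$, obtained by fixing any one index, has Frobenius norm at most $\Lambda$.*

*(d) $\nu^2\le2\gamma^2\,\mathbb E_*\|w\|^2$.*

*Proof.* For $l=1,2$ let $\chi_j^{(l)}:=1-1\{j\in H^{(l)}\}/\delta$. These variables are independent, with mean zero and variance $\gamma$. Conditioning on $j\in H^{(l)}$ has the same effect on $H$ as conditioning on $j\in H$. For distinct $i,j,k$ and any $l,l'$, it follows that

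$$\mathbb E_*[w_i\chi_j^{(l)}]=B_{ij},\qquad\mathbb E_*[w_i\chi_j^{(l)}\chi_k^{(l')}]=C_{ijk},\qquad\mathbb E_*[w_i\chi_i^{(l)}]=-(K-1)a_i.\tag{A.2}$$

Apply Bessel's inequality to $w_i$ and the orthogonal system $\{1,\ \chi_j^{(1)},\ \chi_j^{(1)}\chi_k^{(1)}\ (j<k)\}$, and sum over $i$. This gives (d).

Next use the second round to define $M_{ij}:=\mathbb E_*[w_i\chi_j^{(2)}\mid H^{(1)}]$. The $j$th entry of $M't$ is the conditional covariance of $t'w$ and $\chi_j^{(2)}$. Bessel's inequality gives $\|M't\|^2\le\gamma\,t'\Sigma t$, so $\|M\|_{\rm op}^2\le\gamma\|\Sigma\|_{\rm op}$. Let $M^0$ be $M$ with its diagonal set to zero. Then $\|M^0\|_{\rm op}\le2\|M\|_{\rm op}$, and

$$\gamma\,\mathbb E_*\|M^0\|_{\rm op}^2\le\Lambda^2/4.\tag{A.3}$$

By (A.2), $B=\mathbb E_*M^0$ and $(K-1)a_i=-\mathbb E_*M_{ii}$. This proves (a).

Now use the first round. For distinct indices, $C_{ijk}=\mathbb E_*[M^0_{ij}\chi_k^{(1)}]$. Hence, for $i\ne k$,

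$$\sum_jC_{ijk}t_j=\mathbb E_*\big[(M^0t)_i\chi_k^{(1)}\big]-t_k\,\mathbb E_*\big[M^0_{ik}\chi_k^{(1)}\big],$$

while the left side vanishes for $i=k$. By Bessel's inequality, the squares of the first term sum over $(i,k)$ to at most $\gamma\,\mathbb E_*\|M^0t\|^2$. By Cauchy–Schwarz, the squares of the second sum to at most $\gamma\sum_kt_k^2\,\mathbb E_*\sum_i(M_{ik}^0)^2$. Both are at most $\Lambda^2\|t\|^2/4$ by (A.3), which proves (b).

Taking $t$ to be a coordinate vector in (b) bounds the slices with $j$ fixed. By symmetry it also bounds those with $k$ fixed. For fixed $i$, Bessel's inequality gives $\sum_{j,k}C_{ijk}^2\le\gamma\,\mathbb E_*\sum_j(M_{ij}^0)^2\le\Lambda^2$. This proves (c). ∎

By (d), Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E[\nu^2]\lesssim N^2,\qquad\mathbb E[\Lambda^2\nu^2]\lesssim\kappa^2N^2.\tag{A.4}$$

#### A.2 Concentration of $\bar V$

The variable

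$$\bar V^k:=\sum_{i\ne k}(a_i-B_{ik})^2+\sum_{i,j\ne k}(B_{ij}-C_{ijk})(B_{ji}-C_{jik})$$

does not depend on $\xi_k$. Expanding,

$$\bar V-\bar V^k=a_k^2+2(B'a)_k-\sum_iB_{ik}^2+2\sum_jB_{kj}B_{jk}+2\sum_{i,j}B_{ji}C_{ijk}-\sum_{i,j}C_{jik}C_{ijk}.$$

View the six expressions, without their numerical coefficients, as vectors indexed by $k$. Each has norm at most $\Lambda\nu$:

- For the first two, use Lemma 2(a).
- For the third and fourth, use Cauchy–Schwarz and the fact that each column of $B$ has norm at most $\Lambda$.
- For the fifth, take the inner product with a unit vector $t$. Lemma 2(b) and the symmetry of $C$ bound it by $\Lambda\|B\|_F$.
- For the sixth, use Cauchy–Schwarz and Lemma 2(c).

The Efron–Stein inequality now gives

$$\mathbb E[(\bar V-V)^2]\le81\,\mathbb E[\Lambda^2\nu^2]\lesssim\kappa^2N^2.\tag{A.5}$$

#### A.3 Normal Approximation of $T$

Let $D_j:=a_j+\sum_iB_{ij}$. Then $T-D_j=\sum_{i\ne j}a_i^j$ does not depend on $\xi_j$.

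*Step 1: The size of $D$.* Fix $j$. Apply Lemma 1 with $r_i=B_{ij}$, taking $r_i^j=0$ and $r_i^k=B_{ij}-C_{ijk}$ for $k\ne j$. This gives $\mathbb E(\sum_iB_{ij})^2\le\mathbb E\big[2\sum_iB_{ij}^2+\sum_{i,k}C_{ijk}^2\big]$. Summing over $j$,

$$\mathbb E\|D\|^2\le4\,\mathbb E[\nu^2]\lesssim N^2.\tag{A.6}$$

*Step 2: $a'D$ is close to $\bar V$.* Since $a_j=a_j^i+B_{ji}$ for $j\neq i$,

$$a'D=\bar V+\sum_ir_i,\qquad r_i:=\sum_{j\ne i}B_{ij}a_j^i=(Ba)_i-\sum_jB_{ij}B_{ji}.$$

Lemma 2(a) gives $\|r\|\le2\Lambda\nu$. The variable $r_i$ is $i$-centered, because $B_{ij}$ is $i$-centered and $a_j^i$ does not depend on $\xi_i$. For $k\ne i$, the same is true of

$$r_i^k:=\sum_{j\ne i,k}(B_{ij}-C_{ijk})\,a_j^{ik},$$

which in addition does not depend on $\xi_k$. Using $a_j^i-a_j^{ik}=B_{jk}-C_{jik}$,

$$r_i-r_i^k=B_{ik}(a_k-B_{ki})+\sum_j\big\{C_{ijk}(a_j-B_{ji})+(B_{ij}-C_{ijk})(B_{jk}-C_{jik})\big\}.$$

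The sum may run over all $j$, since the terms with $j\in\{i,k\}$ vanish.

We bound the Frobenius norm of this array in $(i,k)$. The leading term contributes at most $2\Lambda\nu$. The sum expands into six arrays, each of norm at most $\Lambda\nu$:

| Array | Reason |
|---|---|
| $\sum_jC_{ijk}a_j$ | Lemma 2(b) |
| $\sum_jB_{ij}B_{jk}$ | Lemma 2(a) |
| $\sum_jC_{ijk}B_{ji}$, $\ \sum_jB_{ij}C_{jik}$, $\ \sum_jC_{ijk}C_{jik}$ | Cauchy–Schwarz in $j$, then Lemma 2(c) with $i$ fixed |
| $\sum_jC_{ijk}B_{jk}$ | Cauchy–Schwarz in $j$, then Lemma 2(c) with $k$ fixed |

For example, $\sum_{i,k}(\sum_jC_{ijk}B_{ji})^2\le\sum_i(\sum_{j,k}C_{ijk}^2)(\sum_jB_{ji}^2)\le\Lambda^2\|B\|_F^2$. Lemma 1 therefore yields

$$\mathbb E[(a'D-\bar V)^2]\le68\,\mathbb E[\Lambda^2\nu^2]\lesssim\kappa^2N^2.\tag{A.7}$$

*Step 3: Stein's method.* Rescale the scores so that $V=1$. Let $\varphi$ be as in Stein's bound. Since $a_j$ is $j$-centered,

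$$\mathbb E[T\varphi(T)]=\sum_j\mathbb E\big[a_j\{\varphi(T)-\varphi(T-D_j)\}\big].$$

For all real $t$ and $d$, $\ |\varphi(t)-\varphi(t-d)-d\varphi'(t)|\le\min\{d^2,2|d|\}\le\sqrt2\,|d|^{3/2}$. By Hölder's inequality,

$$\big|\mathbb E[T\varphi(T)-\varphi'(T)]\big|\le\mathbb E|a'D-1|+\sqrt2\,\Big(\mathbb E\sum_ja_j^4\Big)^{1/4}\big(\mathbb E\|D\|^2\big)^{3/4}.$$

We have $\sum_ja_j^4\le\Lambda^2\nu^2$. By (A.4)–(A.7), the right side is $\lesssim\kappa N+\kappa^{1/2}N^2$. The second term dominates because $\kappa\le N$ and $N\ge1$. Undoing the rescaling,

$$d_W\big(T/\sqrt V,\mathcal N(0,1)\big)\lesssim(\kappa/N)^{1/2}(N^2/V)^{5/4}.\tag{A.8}$$

#### A.4 Finitely Many Splits

Given the data, $T_R$ averages $R$ independent variables with mean $T$. By (A.1), $\mathbb E[(T_R-T)^2]\le N^2/R$. Together with (A.8), this proves (ii).

Let $k_{rs}$ denote the expression in braces in (2.1), evaluated at $b=\beta$. As in (A.2), $\mathbb E_*[w_r\chi_r']=B-(K-1)\operatorname{diag}(a)$. For $r\neq s$, independence of the splits gives

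$$\mathbb E_*[k_{rs}]=\operatorname{tr}(B^2)+\{(K-1)^2-K(K-2)\}\|a\|^2=\bar V.$$

Hence $\mathbb E[\widehat V(\beta)]=R^{-1}\mathbb E\|w\|^2+(1-R^{-1})V$, which equals $\operatorname{Var}(T_R)$ by (A.1).

The entries of $\chi_s$ are bounded, centered, independent of each other, and independent of $w_r$. So $\mathbb E[(w_r'\chi_s)^4]\lesssim N^4$, and $\mathbb E[k_{rs}^2]\lesssim N^4$. Given the data, the average of $k_{rs}$ over $r\ne s$ is a U-statistic with mean $\bar V$ and variance at most $2\mathbb E_*[k_{12}^2]/R$. The diagonal terms of (2.1) and the factor $1-R^{-1}$ contribute $O(N^2/R)$ in $L^2$. Combining these bounds with (A.5) proves (i). Statement (3.3) follows from (i), (ii) and Slutsky's lemma. ∎

### B Bounds on the Spectral Index

Throughout, fix the data, the set $H^{(1)}$ and a unit vector $e$, and let $G:=e'w$. A bound on $\operatorname{Var}(G)$ that does not depend on $e$ is a bound on $\|\Sigma\|_{\rm op}$.

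#### B.1 The Examples in Section 3.1

*Convergent learners.* Let $w^0$ be the score built from $f^0$. Its conditional covariance is diagonal, so

$$\|\Sigma\|_{\rm op}\le2K^2\max_i(\varepsilon_if_i^0)^2+2\,\mathbb E\big[\|w-w^0\|^2\mid\xi,H^{(1)}\big].$$

Square, take expectations, and apply (3.1) to $f-f^0$.

*Quadratic forms.* Here $V=2(1-1/K)^2\|P\|_F^2$ and $\mathbb E\|f\|^4\le3\|P\|_F^4$, so nondegeneracy holds. Since $B_{ij}=(1-1/K)x_iP_{ij}x_j$, Lemma 2(a) gives $\|P\|_{\rm op}\lesssim\kappa$.

Conversely, changing whether $k\in H$ moves $G$ by at most $K\{|e_kf_k|+|(P\tilde e)_k|\}$, where $\tilde e=e\circ x\circ1_H$. The Efron–Stein inequality gives $\|\Sigma\|_{\rm op}\lesssim\max_k\mathbb E[f_k^2\mid\xi,H^{(1)}]+\|P\|_{\rm op}^2$. Since $\sum_k\mathbb E[f_k^4]\le3\|P\|_{\rm op}^2\|P\|_F^2$, we obtain $\kappa^4\lesssim\|P\|_{\rm op}^2\|P\|_F^2$.

*Local learners.* The matrix $\Sigma$ is block diagonal, with bounded entries and blocks of size at most $D$. ∎

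#### B.2 Proof of Theorem 2

We bound $\kappa$. Replacing $\varepsilon$ by a vector of ones gives the bounds on $\kappa^\circ$. Clipping preserves nonexpansiveness.

*Part (i).* Let $L:=K\|\varepsilon\|_\infty(m+\|x\|_\infty)$. For any two held-out sets,

$$|G(H)-G(\tilde H)|\le L\,|H\triangle\tilde H|^{1/2}.\tag{B.1}$$

View $G$ as a function of $H^{(2)}$, and let $G_0$ be a median. Let $d$ be the Hamming distance from $H^{(2)}$ to the set $\{G\le G_0\}$. The Efron–Stein inequality gives $\operatorname{Var}(d)\le n/4$. Since $d=0$ with probability at least $1/2$, it follows that $\mathbb E[d]\le\sqrt{n/2}$.

By (B.1), $(G-G_0)_+^2\le L^2d$. The same argument applies to the negative part, so

$$\operatorname{Var}(G)\le L^2\sqrt{2n}.\tag{B.2}$$

Squaring and taking expectations proves (i).

*Part (ii).* Almost surely $G=K\sum_ie_i\varepsilon_i1\{u_i=0\}f_i(u)$. The weights $u_k$, $k\notin H^{(1)}$, are independent. Each is uniform on $(0,1)$ with probability $(1-\delta)\tau\ge\tau/2$, and is otherwise 0 or 1.

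As a function of $u_k$, $G$ is Lipschitz on $(0,1]$ and has a jump of at most $Km|e_k\varepsilon_k|$ at zero. A variance is at most one quarter of the squared range, so

$$\operatorname{Var}_k(G)\le\tfrac12(Kme_k\varepsilon_k)^2+\tfrac12\int_0^1(\partial_kG)^2du_k\le\tfrac12(Kme_k\varepsilon_k)^2+\tau^{-1}\mathbb E_k\big[1\{0<u_k<1\}(\partial_kG)^2\big],$$

where $\mathbb E_k$ integrates over $u_k$.

On each open face of the cube $[0,1]^n$, the indicators are constant and $G$ is Lipschitz with constant $K\|\varepsilon\|_\infty\|x\|_\infty$. Given the face, $u$ is uniform on it. By Rademacher's theorem, almost surely

$$\sum_k1\{0<u_k<1\}(\partial_kG)^2\le K^2\|\varepsilon\|_\infty^2\|x\|_\infty^2 .$$

The Efron–Stein inequality gives $\operatorname{Var}(G)\le L^2/\tau$, which proves (ii).

*Part (iii).* Given the data, let $\mathcal G$ be the family of held-out sets for which the three stated conditions hold. Take $H,\tilde H\in\mathcal G$, with solutions $\widehat\pi$ and $\tilde\pi$, and let $b=\widehat\pi-\tilde\pi$. Subtract the two KKT conditions, multiply by $b$, and use monotonicity of the subdifferential of the $\ell_1$ norm. This gives

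$$\phi\|Zb\|^2\le\sum_{i\notin H}(z_i'b)^2\le\sum_{i\in H\triangle\tilde H}|z_i'b|\,|x_i-z_i'\tilde\pi|\le\|Zb\|\,(m+\|x\|_\infty)\,|H\triangle\tilde H|^{1/2}.$$

So (B.1) holds on $\mathcal G$ with $2L/\phi$ in place of $L$.

The square root of the Hamming distance is a metric. By McShane's extension theorem, the restriction of $G$ to $\mathcal G$ extends to a function $\tilde G$ satisfying this inequality everywhere. Since $|G|\le L\sqrt n$, we may truncate $\tilde G$ at that level. Let $\rho:=\mathbb P(H\notin\mathcal G\mid\xi,H^{(1)})$. Applying (B.2) to $\tilde G$,

$$\operatorname{Var}(G)\le2\operatorname{Var}(\tilde G)+8L^2n\rho\lesssim L^2\big(\phi^{-2}\sqrt n+n\rho\big).$$

Finally, $\mathbb E[L^4n^2\rho^2]\le n^2(\mathbb E L^8)^{1/2}(\mathbb E\rho)^{1/2}\lesssim n\ell_n^4$. This proves (iii). ∎

#### B.3 Proof of Proposition 1

Let $x=\varepsilon$ be independent random signs and let $m=1$. On $\{-1,0,1\}^n$ define

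$$\mathcal M(q):=\tfrac12n^{-1/4}\sin\big(n^{-1/2}\mathbf 1'q\big)\,\mathbf 1 .$$

Half the absolute difference of two sines is at most one, so it is at least its own square. Therefore

$$\|\mathcal M(q)-\mathcal M(\tilde q)\|^2\le\tfrac12\|q-\tilde q\|_1\le\|q-\tilde q\|^2 .$$

Kirszbraun's theorem extends $\mathcal M$ to a nonexpansive map on $\mathbb R^n$.

Let $\alpha=1-1/K$ and $X=\mathbf 1'x$. Write $1-\alpha+\alpha\exp(\mathrm i/\sqrt n)=\varrho_n\exp(\mathrm i\theta_n)$, so that $\sqrt n\,\theta_n\to\alpha$ and $\varrho_n^n\to\exp\{-\alpha(1-\alpha)/2\}$. Averaging over splits gives $\bar\Pi_i=\frac12n^{-1/4}\varrho_n^{n-1}\sin\{\theta_n(X-x_i)\}$. Hence

$$T=\tfrac12n^{-1/4}\varrho_n^{n-1}\big\{X\sin(\theta_nX)\cos\theta_n-n\sin\theta_n\cos(\theta_nX)\big\}.$$

Thus $n^{-1/4}T$ converges in distribution to a positive multiple of

$$\psi(Y):=Y\sin(\alpha Y)-\alpha\cos(\alpha Y),\qquad Y\sim\mathcal N(0,1).$$

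Second moments converge too, because $n^{-1/4}|T|\lesssim1+|X|/\sqrt n$. Together with $\|w\|^2\le K^2\sqrt n$, this gives $V\asymp N^2\asymp\sqrt n$.

Since $\psi$ is smooth and even, $\mathbb P(|\psi(Y)-\psi(0)|\le t)\gtrsim\sqrt t$ for small $t$. The limit is nondegenerate and has no bounded density, so it is not normal. By Appendix A.4, $T_R-T=o_p(\sqrt V)$. ∎

### C Proofs for Section 3.4

#### C.1 Proof of Theorem 3

By (3.1), each candidate satisfies Assumption 1. Theorem 1 gives $\widehat\Pi_c'\varepsilon/\sqrt{V_c}\to_d\mathcal N(0,1)$ and $\widehat V_c(\beta)/V_c\to_p1$.

*Step 1: Denominators.* Drop the index $c$ and write

$$\widehat\Pi'x-h=\widehat\Pi'v+(\widehat\Pi-\bar\Pi)'\Pi+(\bar\Pi'\Pi-h).$$

As in (A.1), the first term has second moment $\lesssim\mathbb E\|f\|^2\lesssim V$.

For the second term, let $G=\tilde f'\Pi$. Independence of the two rounds and Jensen's inequality give $\operatorname{Var}_*(\mathbb E_*[G\mid H^{(1)}])\le\mathbb E_*\operatorname{Var}_*(G\mid H^{(2)})$. By symmetry of the rounds, $\operatorname{Var}_*(G)\le2\,\mathbb E_*\operatorname{Var}_*(G\mid H^{(1)})$. So the second term has second moment at most $2(\kappa^\circ)^2\|\Pi\|^2$.

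For the third term, let $B^\circ$ be the influence matrix of $\tilde f$. Since $\bar\Pi_k$ does not depend on $\xi_k$, neither does $\bar\Pi'\Pi-(B^{\circ\prime}\Pi)_k$. The Efron–Stein inequality and Lemma 2(a) give $\operatorname{Var}(\bar\Pi'\Pi)\lesssim(\kappa^\circ)^2\|\Pi\|^2$.

The second part of Assumption 2 now yields

$$\widehat\Pi_c'x/\sqrt{V_c}=h_c/\sqrt{V_c}+o_p(\mu_*)\quad\text{for every }c.\tag{C.1}$$

*Step 2: The pilot.* For $r\ne s$ and any fixed $b$, $\mathbb E[(w_r(b)'\chi_s)^2]=(K-1)\mathbb E\|w_r(b)\|^2$. Hence $\mathbb E|\widehat V_c(b)|\lesssim(1+b^2)V_c$. The quadratic polynomial $b\mapsto\widehat V_c(b)/V_c$ therefore has $O_p(1)$ coefficients, and its value at $\beta$ tends to one. It follows that $\widehat N_c^2/V_c$ and its reciprocal are both $O_p(1)$.

By (C.1) and $\mu_*\to\infty$,

$$|\check\beta-\beta|\le\frac{\max_c|\widehat\Pi_c'\varepsilon|/\widehat N_c}{\max_c|\widehat\Pi_c'x|/\widehat N_c}\to_p0 .$$

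Therefore $\widehat V_c(\check\beta)/V_c\to_p1$. With $\widehat\mu_c:=\widehat S_c^{-1/2}$, (C.1) gives

$$\max_c|\widehat\mu_c-\mu_c|=o_p(\mu_*).\tag{C.2}$$

This proves (i).

*Step 3: Selection.* Let $\eta>0$, and let $c^*$ maximize $U_c\mu_c$. This index is independent of the data, splits and seeds, and satisfies $\mu_{c^*}\ge\mu_*/(1+\eta)$.

Take any pair $c_0\ne c$ with $\mu_{c_0}\ge\mu_*/(1+\eta)$. Conditioning on $U_c$,

$$\mathbb P\big(|U_{c_0}\mu_{c_0}-U_c\mu_c|\le t\mu_*\big)\le2t(1+\eta)/\eta\quad\text{for all }t>0 .$$

A union bound over pairs and (C.2) give $\mathbb P(\widehat c=c^*)\to1$. This proves the bound on $S_{\widehat c}$.

By (C.1), $\widehat\Pi_{c^*}'x$ has the sign of $h_{c^*}$ with probability approaching one. Hence

$$\frac{\widehat\beta_{\widehat c}-\beta}{\widehat S_{\widehat c}^{1/2}}=\operatorname{sign}(h_{c^*})\,\frac{\widehat\Pi_{c^*}'\varepsilon}{\sqrt{V_{c^*}}}+o_p(1).$$

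Condition on $c^*$ and apply Theorem 1 to each of the finitely many candidates. ∎

#### C.2 Proof of Corollary 1

The tail condition gives $\|\Pi\|^2\lesssim n$, and clipping gives $\|f_c\|^2\le m^2n$. By (3.2) and Cauchy–Schwarz, $V_c\ge\underline\sigma^2h_c^2/\|\Pi\|^2\gtrsim n$. By (3.1) and (A.1), $V_c\lesssim n$. Hence $\mu_*\asymp\sqrt n$. Theorem 2(i) gives $\kappa_c+\kappa_c^\circ\lesssim n^{1/4}\log^2n=o(\sqrt n)$, so Assumption 2 holds. ∎
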